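# What Can a Search Engine Earn by Setting Quality Scores? Cooperative Advertising With and Without Retail Competition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li and Feng (2025) model cooperative search engine advertising (SEA) as a finite-horizon differential game with given dynamic quality scores. These scores are assigned by the search engine, which also collects the advertising expenditure. We ask how much it can collect by choosing them. We assume that the subsidy rate is fixed first, that the engine announces nonnegative scores as functions of time, and that the advertisers play the feedback equilibrium with linear value functions. Scenario I has no competing retailer. The supremum of revenue is then one quarter of the discounted value of the untapped market, measured at the larger of the manufacturer's margin and the retailer's subsidy-adjusted margin. Under a joint quadratic cap on scores, serving one advertiser until a deadline is optimal. In Scenario II, the Manufacturer-Retailer alliance and one or more competing retailers share the whole market. We reduce the engine's problem to a Myerson auction, although the game has neither private information nor randomness. This gives the exact supremum for arbitrary margins and an elimination schedule that approaches it. With $n$ channels of equal effective margin, the supremum is the fraction $(n-1)/(2n-1)$ of the market's value. Finally, we study how competition affects the manufacturer's subsidy and the engine's need for commitment.

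## 1. Introduction

In the SEA market, a manufacturer can advertise directly and can also pay part of its retailer's advertising bill. The return on either kind of spending depends on a quality score. Li, Li and Feng (2025) bring time-varying quality scores into the advertising model of Sethi (1983). They derive feedback equilibria for a Manufacturer-Retailer alliance alone (Scenario I) and against an independent retailer (Scenario II), and they compare constant, rising and falling scores numerically.

The search engine makes no decision in that model. Yet it assigns the scores and receives what the advertisers spend. This raises a natural question: *among all paths of quality scores, which earn the engine the most, and how much do they earn?*

There are two difficulties. First, higher scores need not raise revenue. A very low score discourages advertising, while a very high score lets an advertiser win the market almost for free. Second, the engine chooses an entire function for each advertiser, and the response is governed by coupled Riccati equations with time-varying coefficients. A score promised for tomorrow changes what every advertiser spends today.

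We answer the question in both scenarios and allow any number of competing retailers. Throughout, the subsidy rate $\theta$ is fixed before the scores, the scores depend only on time and may be zero, and the advertisers play the equilibrium with linear value functions. Let $A$ be the discounted length of the horizon. Let $c_M$ and $c_i$ be the gross margins of the manufacturer and Retailer-$i$. The *effective margin* is $K_1=\max\{c_M,c_1/(1-\theta)\}$ for the alliance and $K_i=c_i$ for a competing retailer. Our findings are as follows.

(1) In Scenario I with initial share $x_0<1$, the supremum of revenue is $(1-x_0)K_1A/4$. Constant scores cannot approach it. If the sum of squared effective scores is at most $Q^2$, it is optimal to give the whole allowance to one member until a deadline.

(2) In Scenario II, for all margins and initial shares, the supremum is
$$A\cdot\mathbb E\max_i K_i\Big(1-\frac1{2S_i}\Big),$$
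where the $S_i$ are independent with density $2s$ on $(0,1)$. It is approached by switching the channels off one at a time. When all initial shares are positive, the cap costs revenue of exact order $1/Q$, compared with $1/Q^2$ in Scenario I.

(3) With uncapped scores, a manufacturer who anticipates the engine's response chooses $\theta=(1-c_1/c_M)^+$ in Scenario I, provided the engine serves the retailer when indifferent. One competing retailer never lowers this rate. It raises the rate when $c_2=c_M\ge c_1$, and leaves it unchanged when $c_2$ is sufficiently small or large.

(4) With uncapped scores and competition, there are schedules that the engine gains arbitrarily little from revising at any date. Without competition there are none.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 solve the two scenarios, Section 6 compares them, and Section 7 concludes. All proofs are in Appendix A.

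## 2. Literature Review

Our question connects dynamic cooperative advertising with the design of scores in auctions and contests.

### 2.1 Cooperative advertising strategies

The square-root response function is due to Sethi (1983), and its duopoly form to Sorger (1989). He et al. (2009) use it to study a manufacturer's subsidy. He et al. (2011) and Chutani and Sethi (2018) add competition. Cao and Ke (2019) study cooperative search advertising in a static position auction. Our closest predecessor is Li, Li and Feng (2025), from whom we take the model and the form of the equilibrium. In these differential games, advertising effectiveness is exogenous.

### 2.2 Score design and advertising competition

Lahaie and Pennock (2007) and Liu et al. (2010) show that a search engine can gain by distorting the weights in a keyword auction. Katona and Zhu (2018) study quality scores as an incentive to invest. Franke et al. (2013) and Fu and Wu (2020) find optimal biases in static lottery contests. Like Fu and Wu, we optimize over equilibrium quantities and recover the biases afterwards.

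Other work on contests uses different instruments. Ely et al. (2023) design feedback and prize allocation in a dynamic contest. Drugov et al. (2024) study performance standards, including deadlines in patent races. Kirkegaard (2023) designs the allocation rule of a static contest with noisy performance and obtains a ranking by likelihood ratios, in the spirit of optimal auctions.

Virtual values and their pointwise maximization come from Myerson (1981). Our revenue comparison between the scenarios uses the argument of Bulow and Klemperer (1996). The use of a single alliance member has a counterpart in group contests (Baik, 2008), and the commitment problem in Scenario I resembles that of Coase (1972).

### 2.3 Summary

Table 1 locates this study. We know of no earlier solution to the problem of choosing time-varying scores in an advertising differential game. The main new step is Proposition 5, which represents equilibrium expenditure under every score path as an expected virtual value.

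Table 1. Closely related work.

| Reference | Cooperative advertising | Market share dynamics | Scores or biases designed |
|---|---|---|---|
| Cao and Ke (2019) | Yes | | |
| He et al. (2009, 2011); Chutani and Sethi (2018) | Yes | Yes | |
| Li, Li and Feng (2025) | Yes | Yes | |
| Lahaie and Pennock (2007); Liu et al. (2010) | | | Yes |
| Franke et al. (2013); Fu and Wu (2020) | | | Yes |
| This study | Yes | Yes | Yes |

## 3. Model formulation

There are $n$ channels. Channel 1 is the alliance of the manufacturer $M$ and Retailer-1, and channel $i\ge2$ is the independent Retailer-$i$. In **Scenario I**, $n=1$ and the initial share is $x_1(0)=x_0\in[0,1)$. In **Scenario II**, $n\ge2$ and the initial shares sum to one. Table 2 lists the notation.

Table 2. Notation.

| Symbol | Description |
|---|---|
| $T>0$, $r\ge0$ | Horizon and discount rate |
| $A=\int_0^Te^{-rt}dt$ | Discounted length of the horizon |
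| $c_j>0$, $\rho_j>0$ | Gross margin and advertising effectiveness, $j\in\{M,1,\dots,n\}$ |
| $q_j(t)$, $\rho_jq_j(t)$ | Quality score and effective score |
| $\theta\in[0,1)$ | Subsidy rate |
| $u_i(t)$, $v(t)$ | Nonnegative efforts of Retailer-$i$ and the manufacturer |
| $x_i(t)$ | Market share of channel $i$ |
| $\tilde c_i$ | $\tilde c_1=c_1/(1-\theta)$, and $\tilde c_i=c_i$ for $i\ge2$ |
| $K_i$ | $K_1=\max\{\tilde c_1,c_M\}$, and $K_i=c_i$ for $i\ge2$ |

### 3.1 Advertising response function

Let $g_1=\rho_1q_1u_1+\rho_Mq_Mv$, and let $g_i=\rho_iq_iu_i$ for $i\ge2$. Each channel draws customers from the rest of the market in proportion to current shares:
$$\dot x_i=g_i\sqrt{1-x_i}-\sum_{k\ne i}\frac{x_i}{1-x_k}\,g_k\sqrt{1-x_k}.\tag{1}$$
A term with $x_k=1$ is read as zero. For $n=1$ and $n=2$, these are exactly the two response functions of Li, Li and Feng (2025).

### 3.2 Profit functions and the search engine's revenue

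Define discounted shares and expenditures by
$$X_i=\int_0^Te^{-rt}x_i\,dt,\qquad C_i=\int_0^Te^{-rt}u_i^2\,dt,\qquad C_M=\int_0^Te^{-rt}v^2\,dt.$$
The advertisers' profits are
$$J_1=c_1X_1-(1-\theta)C_1,\quad J_M=c_MX_1-C_M-\theta C_1,\quad J_i=c_iX_i-C_i\ \ (i\ge2),\tag{2}$$
and the engine's revenue is
$$R=C_M+\sum_{i=1}^nC_i.\tag{3}$$

A *schedule* is a collection of bounded measurable functions $q_j:[0,T]\to[0,\infty)$, announced at time zero. Suprema are taken over all schedules unless we explicitly impose the cap
$$\sum_j\big(\rho_jq_j(t)\big)^2\le Q^2\qquad\text{for all }t.\tag{4}$$
The cap models a limited amount of exposure to be divided among advertisers. A *maximizing sequence* is a sequence of schedules along which the objective tends to its supremum. Differential equations hold almost everywhere.

### 3.3 Equilibrium under a given schedule

Put $a_j=(\rho_jq_j)^2/4$.

**Proposition 1.** *For every schedule, the system*
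$$\begin{aligned}-\dot p_i&=\tilde c_i-(r+2\Lambda-\lambda_i)p_i\qquad(1\le i\le n),\\-\dot p_M&=c_M+\theta\lambda_1p_1-(r+2\Lambda-\lambda_M)p_M,\end{aligned}\tag{5}$$
*where $\lambda_j=a_jp_j$, $\Lambda=\sum_j\lambda_j$ and $p_j(T)=0$, has a unique solution on $[0,T]$. It is positive on $[0,T)$. The efforts*
$$u_i=\sqrt{a_i}\,p_i\sqrt{1-x_i},\qquad v=\sqrt{a_M}\,p_M\sqrt{1-x_1}\tag{6}$$
*form a feedback Stackelberg equilibrium with linear value functions.*

**Proof.** See Appendix A1.

For $n\le2$ this is the equilibrium of Li, Li and Feng (2025), whose coefficients are $\beta_1=(1-\theta)p_1$, $\beta_2=-p_2$ and $\beta_M=p_M$. All payoffs below refer to this equilibrium.

Define the *channel intensities* $\mu_1=\lambda_1+\lambda_M$ and $\mu_i=\lambda_i$ for $i\ge2$. Then $\dot x_i=2\mu_i-2\Lambda x_i$. The intensities and initial shares also determine
$$\begin{gathered}-\dot B_i=1-(r+2\Lambda-\mu_i)B_i,\qquad B_i(T)=0,\\ \dot y_i=\mu_i(1-x_i)-(2\Lambda-\mu_i)y_i,\qquad y_i(0)=0,\qquad N_i=\int_0^Te^{-rt}y_i\,dt.\end{gathered}\tag{7}$$

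The *lead member* of the alliance is Retailer-1 if $\tilde c_1\ge c_M$, and the manufacturer otherwise. A schedule is *lead-only* if the other member's score is identically zero.

**Proposition 2.** *Let $\hat c=\max\{c_M,\theta\tilde c_1\}$.*

(a) *For every schedule, $p_1\le\tilde c_1B_1$ and $p_M\le\hat cB_1$, while $p_i=c_iB_i$ for $i\ge2$. Moreover,*
$$\frac{C_1}{\tilde c_1}+\frac{C_M}{\hat c}\le N_1,\qquad C_i=c_iN_i\quad(i\ge2).\tag{8}$$
*Consequently,*
$$R\le\sum_iK_iN_i,\tag{9}$$
*with equality for lead-only schedules.*

(b) *Any bounded measurable intensities $\mu_i\ge0$ that vanish near $T$ are induced by a lead-only schedule. The advertiser serving channel $i$ receives the effective score $2\sqrt{\mu_i/(K_iB_i)}$.*

**Proof.** See Appendix A2.

The engine may therefore choose intensities directly, and the relevant equations become linear.

## 4. Scenario I: no competing retailer

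### 4.1 Equilibrium analysis

Let $s(t)=\exp(-\int_0^t\mu_1)$, so that $1-x_1(t)=(1-x_0)s(t)^2$.

**Proposition 3.** *In Scenario I, every schedule satisfies*
$$R\le(1-x_0)K_1\int_0^Te^{-rt}s(1-s)\,dt,\tag{10}$$
*with equality for lead-only schedules, and*
$$\sup R=\tfrac14(1-x_0)K_1A.$$
*Along every maximizing sequence, $x_1(t)\to x_0+\frac34(1-x_0)$ for each $t\in(0,T)$. The supremum over constant schedules is strictly smaller.*

**Proof.** See Appendix A3.

The engine wants the alliance to win three quarters of the untapped market at once, and then to win no more. The alliance pays heavily for these customers because it will have no later chance. A cap prevents an instantaneous campaign, but the capped problem can also be solved exactly.

The *deadline schedule* with deadline $d$ is the lead-only schedule whose effective score is $Q$ on $[0,d]$ and zero afterwards.

**Proposition 4.** *Consider Scenario I under the cap (4), with $Q>0$, and put $\omega=Q\sqrt{K_1}/2$.*

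(a) *A deadline schedule with some $d\in(0,T]$ maximizes revenue. Under it, the alliance wins less than three quarters of the untapped market.*

(b) *As $Q\to\infty$, the maximum revenue is $\frac14(1-x_0)K_1A-\Theta(Q^{-2})$.*

(c) *Suppose $r=0$, and let $\zeta_0\approx1.200$ solve $\zeta_0\tanh\zeta_0=1$. If $\omega T\le\zeta_0$, then $d=T$. Otherwise $d$ is the unique solution in $(0,T)$ of*
$$\omega d\,\big[\tanh(\omega d)+\omega(T-d)\big]=1.\tag{11}$$

**Proof.** See Appendix A4.

### 4.2 Numerical analysis

Table 3 evaluates (10) and (11) for $r=0$. Without a deadline, a larger allowance eventually reduces revenue. With the deadline, a moderate allowance already comes close to one quarter.

Table 3. Revenue in units of $(1-x_0)K_1T$.

| $\omega T$ | Optimal $d/T$ | Optimal revenue | Revenue with $d=T$ |
|---|---|---|---|
| 1 | 1.000 | 0.171 | 0.171 |
| 2 | 0.255 | 0.230 | 0.206 |
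| 5 | 0.040 | 0.247 | 0.100 |
| 10 | 0.010 | 0.249 | 0.050 |

## 5. Scenario II: independent retailer competition

### 5.1 Equilibrium analysis

With competition, the engine can move customers back and forth between channels as often as it likes. To evaluate all such schedules together, we follow one consumer backwards in time.

Let $S_1,\dots,S_n$ be independent with density $2s$ on $(0,1)$, and put
$$\psi_i=1-\frac1{2S_i}.$$
Each $\psi_i$ is integrable, with $\mathbb E\psi_i=0$ and $\psi_i<1/2$. Let $I_0$ be independent of the $S_i$, with $\mathbb P(I_0=i)=x_i(0)$.

Fix a date $t$ and write $s_i(\tau)=\exp(-\int_\tau^t\mu_i)$ for $\tau\in[0,t]$. Say that channel $i$ *reaches* the consumer if $S_i>s_i(0)$. In that case put
$$\tau_i=\sup\{\tau\in[0,t]:s_i(\tau)<S_i\}.$$
This has the law of the last arrival before $t$ in a Poisson process of rate $2\mu_i$. Let $I_t$ be the channel with the latest $\tau_i$ among those that reach the consumer. If none does, let $I_t=I_0$.

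**Proposition 5.** *In Scenario II, for every schedule, date $t$ and channel $i$,*
$$x_i(t)=\mathbb P(I_t=i),\qquad y_i(t)=\mathbb E\big[\psi_i\mathbf 1\{I_t=i\}\big].\tag{12}$$

**Proof.** See Appendix A5.

To see the connection with auctions, consider a bidder whose value is $V=S_i/(1+S_i)$. Its distribution function is $F_V(z)=z^2/(1-z)^2$ on $[0,1/2]$, and its virtual value is
$$V-\frac{1-F_V(V)}{F_V'(V)}=\frac32-\frac1{2V}=\psi_i.$$
Thus (9) and (12) express revenue under a lead-only schedule as the discounted virtual surplus of auctions that must sell the item, in which bidder $i$ has value $K_iS_i/(1+S_i)$. The schedule affects only the allocation rule $I_t$.

We can treat a more general objective with the same argument. Let $w_i\in\mathbb R$ be the engine's own payoff per unit of channel $i$'s share, such as a sales commission. Define
$$W=R+\sum_iw_iX_i,\qquad\phi_i=w_i+K_i\psi_i,\qquad I^*=\arg\max_i\phi_i.$$
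Revenue maximization is the case $w=0$.

An *elimination round of depth $D$* is a time interval during which a continuously differentiable clock $\ell(t)$ increases from $-D$ to $\max_i(w_i+K_i/2)$, and the intensities are
$$\mu_i(t)=\begin{cases}\dfrac{\dot\ell(t)}{w_i+K_i-\ell(t)},&\ell(t)<w_i+K_i/2,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{13}$$
Proposition 2(b) gives the corresponding scores. When $w=0$, a channel with a lower effective margin has a higher intensity while it is active, and it is switched off earlier.

The next proposition is our main result.

**Proposition 6.** *Consider Scenario II with any margins, subsidy rate, weights $w_i$ and initial shares.*

(a) *The engine's optimal value is*
$$\sup W=AG,\qquad G=\mathbb E\max_i\phi_i.\tag{14}$$
*It is approached by one elimination round starting at time zero and followed by zero scores, as the round's length tends to zero and its depth to infinity.*

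(b) *Along every maximizing sequence,*
$$X_i\to A\,\mathbb P(I^*=i),\qquad N_i\to A\,\mathbb E\big[\psi_i\mathbf 1\{I^*=i\}\big].$$

(c) *Under the cap (4), the supremum is $AG-O(1/Q)$ as $Q\to\infty$, and a single elimination round achieves this bound. If every initial share is positive, the supremum is $AG-\Theta(1/Q)$.*

**Proof.** See Appendix A6.

**Proposition 7.** *In Scenario II, let $w=0$.*

(a) *If all effective margins equal $K$, then $G=K\,\dfrac{n-1}{2n-1}$.*

(b) *If $n=2$ and the effective margins are $H>L$, then*
$$G=\frac{H^2(H-2L)}{4(H-L)^2}+\frac{H^2L^2}{8(H-L)^3}\ln\frac{2H-L}{L}.\tag{15}$$
*Along every maximizing sequence, the average share $X_i/A$ of the channel with margin $L$ tends to $m(L/H)$, where*
$$m(b)=\int_0^1\frac{2z^3\,dz}{\big(b+2(1-b)z\big)^2}.$$
*The function $m$ is strictly convex on $[0,1]$ and increases from $1/4$ to $1/2$.*

**Proof.** See Appendix A7.

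### 5.2 Numerical analysis

Table 4 evaluates Proposition 7 for two channels. However small the weaker channel's margin is, the engine leaves it more than a quarter of the market.

Table 4. Limiting revenue and market share with two channels.

| $L/H$ | $\to0$ | 0.25 | 0.50 | 0.75 | 1 |
|---|---|---|---|---|---|
| $\sup R/(AH)$ | 0.250 | 0.258 | 0.275 | 0.299 | 0.333 |
| Weaker channel's share | 0.250 | 0.271 | 0.315 | 0.385 | 0.500 |

The base parameters of Li, Li and Feng (2025) are $c_j=200$, $r=0.05$, $T=100$ and $x_0=0.1$. With $\theta=0$, the supremum of revenue is about 894 in Scenario I and 1324 in Scenario II.

## 6. The impact of retail competition

In this section the engine maximizes revenue and there is no cap.

### 6.1 Impact on the optimal subsidy rate

Suppose the manufacturer chooses $\theta$ while anticipating the engine's response. We evaluate $J_M$ by its limit along a maximizing sequence. If $\tilde c_1=c_M$, the engine is indifferent between the two members, and we assume that it serves only Retailer-1.

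**Proposition 8.** *Under these conventions, the limit of $J_M$ does not depend on the maximizing sequence. Put $K_0=\max\{c_1,c_M\}$.*

(a) *In Scenario I, the unique optimal subsidy rate is $\theta^{\mathrm I}=(1-c_1/c_M)^+$.*

(b) *In Scenario II with $n=2$, an optimal rate exists, and every optimal rate $\theta^{\mathrm{II}}$ satisfies $\theta^{\mathrm{II}}\ge\theta^{\mathrm I}$.*

(c) *The inequality in (b) is strict if $c_2=K_0$ and $c_M>\frac5{18}c_1$. It is an equality if $c_2\le\frac25K_0$ or $c_2\ge6c_M$.*

**Proof.** See Appendix A8.

Without competition, the manufacturer pays just enough to make its retailer the lead member. Under the condition in (c), an evenly matched competitor makes a larger subsidy worthwhile, while a very weak or very strong one does not. The optimal rate is then not monotone in the competitor's margin.

### 6.2 Impact on the search engine's performance

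Call a schedule *$\varepsilon$-credible* if there is no date at which an unanticipated replacement of the remaining schedule raises the remaining revenue, discounted to time zero, by more than $\varepsilon$.

**Proposition 9.** *Fix $\theta$.*

(a) *In Scenario II,*
$$\tfrac14A\max_iK_i<\sup R<\tfrac12A\max_iK_i.$$
*In particular, the supremum is strictly larger than in Scenario I, however small the competitors' margins are.*

(b) *In Scenario II, an $\varepsilon$-credible schedule exists for every $\varepsilon>0$. In Scenario I, none exists for sufficiently small $\varepsilon>0$.*

**Proof.** See Appendix A9.

Without competition, the engine is tempted to reopen the part of the market that it promised to withhold. With competition, it can repeat elimination rounds throughout the horizon at almost no loss.

## 7. Conclusions

We made the search engine a decision maker in the model of Li, Li and Feng (2025). For a fixed subsidy rate and the equilibrium with linear value functions, we found the supremum of its revenue over all time-dependent score schedules.

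### 7.1 Theoretical contributions

The design problem can be solved without solving the Riccati system. Under competition it reduces to an auction problem, and the best allocation rule can be approximated by a score schedule. Without competition it reduces to a concave problem, which has a deadline solution under the cap.

### 7.2 Practical implications

In this model, a falling score need not indicate a worse advertisement, because it may be part of a revenue-maximizing schedule. A subsidy also affects which member the engine serves, and a manufacturer should allow for this when setting its rate. The engine's power is nevertheless limited: it never collects half of the market's value at the highest effective margin.

### 7.3 Future research

For capped scores in Scenario II, we have determined the order of the loss but not the exact optimum. We have not treated the reverse order of moves, in which the manufacturer sets $\theta$ after seeing the schedule. Scores that react to observed spending or shares are also outside our analysis.

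## Appendix A

### A1. Proof of Proposition 1

The right-hand sides of (5) are polynomials in $p$ with bounded measurable coefficients. Hence there is a unique maximal solution backwards from $T$.

Regard the $\lambda_j$ along this solution as given functions. Each equation is then linear in its own unknown. Its source term is positive, since $\theta\lambda_1p_1=\theta a_1p_1^2\ge0$. Thus $p_j>0$ before $T$. It follows that $-\dot p_i\le\tilde c_i$ and $-\dot p_M\le c_M+a_1p_1^2$. The solution is therefore bounded and extends to $[0,T]$.

Divide $J_1$ by $1-\theta$, so that Retailer-$i$ has flow profit $\tilde c_ix_i-u_i^2$ for every $i$. Suppose the other advertisers follow (6). For $V_i=e^{-rt}(\alpha_i+p_ix_i)$, the Hamilton-Jacobi-Bellman (HJB) equation is
$$\begin{aligned}0={}&\dot\alpha_i-r\alpha_i+(\dot p_i-rp_i+\tilde c_i)x_i+\max_{u\ge0}\big\{p_i\rho_iq_iu\sqrt{1-x_i}-u^2\big\}\\&+2(\mu_i-\lambda_i)p_i(1-x_i)-2(\Lambda-\mu_i)p_ix_i.\end{aligned}$$
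The maximum is attained at (6) and equals $\lambda_ip_i(1-x_i)$. The coefficient of $x_i$ vanishes by (5). The constant term gives a linear equation for $\alpha_i$, which we solve with $\alpha_i(T)=0$.

The retailers' maximizers do not depend on the current value of $v$, so the manufacturer takes (6) as their response. Its HJB equation is the one above for channel 1, with $p_M,c_M,\lambda_M,\rho_Mq_M$ in place of the retailer's quantities and with the additional term $-\theta\lambda_1p_1(1-x_1)$. The coefficient of $x_1$ again vanishes by (5).

Integrating the HJB inequality along any unilateral deviation bounds the deviator's profit by its value function. Equality holds under (6). ∎

### A2. Proof of Proposition 2

(a) For $i\ge2$, the functions $p_i$ and $c_iB_i$ solve the same linear equation. Put $\delta_1=\tilde c_1B_1-p_1$ and $\delta_M=\hat cB_1-p_M$. Both vanish at $T$, and
$$\begin{aligned}-\dot\delta_1&=\lambda_Mp_1-(r+2\Lambda-\mu_1)\delta_1,\\-\dot\delta_M&=(\hat c-c_M)+\lambda_1(\hat cB_1-\theta p_1)-(r+2\Lambda-\lambda_M)\delta_M.\end{aligned}$$
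The first equation gives $\delta_1\ge0$. Hence $\theta p_1\le\hat cB_1$, and the second gives $\delta_M\ge0$.

By (7),
$$\frac d{dt}\big(e^{-rt}B_iy_i\big)=e^{-rt}\big[\mu_iB_i(1-x_i)-y_i\big].$$
Both boundary terms vanish, so
$$N_i=\int_0^Te^{-rt}\mu_iB_i(1-x_i)\,dt.$$
Since $u_i^2=\lambda_ip_i(1-x_i)$ and $v^2=\lambda_Mp_M(1-x_1)$, this proves (8). Inequality (9) follows from $\tilde c_1,\hat c\le K_1$.

If $q_M\equiv0$, then $p_1=\tilde c_1B_1$. If $q_1\equiv0$, then $p_M=c_MB_1$. Thus equality holds in (9) for lead-only schedules.

(b) Set $\lambda_i=\mu_i$ for $i\ge2$. Assign $\mu_1$ to the lead member and zero to the other member. With these $\lambda_j$, system (5) is linear and its solution is positive on $[0,T)$. The functions $a_j=\lambda_j/p_j$, set to zero at $T$, are bounded because the $\lambda_j$ vanish near $T$. By uniqueness in Proposition 1, they induce the prescribed intensities. The advertiser serving channel $i$ has $p_j=K_iB_i$, which gives the stated score. ∎

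### A3. Proof of Proposition 3

Here $\Lambda=\mu_1$, and differentiation shows that $y_1=(1-x_0)s(1-s)$ solves (7). This gives (10).

Since $s(1-s)=\frac14-(s-\frac12)^2$, revenue is at most $(1-x_0)K_1A/4$. Take $\mu_1=(\ln2)/\varepsilon$ on $[0,\varepsilon]$ and zero afterwards. By Proposition 2, this approaches the bound as $\varepsilon\to0$.

Along any maximizing sequence, $s\to1/2$ in $L^2$. Each $s$ is monotone, so $s(t)\to1/2$ for every $t\in(0,T)$. This gives the limit of $x_1(t)$.

Suppose a maximizing sequence consisted of constant schedules. Then $\int_{T/4}^{3T/4}\Lambda\to0$. On $[T/4,T/2]$, equation (5) gives
$$p_j\ge\min\{c_1,c_M\}\,\frac T4\exp\Big(-rT-2\int_{T/4}^{3T/4}\Lambda\Big),$$
which stays bounded away from zero. Since $\Lambda=a_1p_1+a_Mp_M$, the constants $a_1$ and $a_M$ must tend to zero. But then $\Lambda\le(a_1+a_M)K_1T\to0$ uniformly, so $s\to1$. This is a contradiction. ∎

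### A4. Proof of Proposition 4

(a) Define
$$(\mathcal Ls)(t)=\int_t^Te^{-r(\tau-t)}s(\tau)\,d\tau,\qquad f(s)=\int_0^Te^{-rt}s(1-s)\,dt.$$
By (7), $sB_1=\mathcal Ls$. Under the cap, Proposition 2 gives $\mu_1\le(a_1+a_M)K_1B_1\le\omega^2B_1$. Thus every feasible path satisfies
$$\dot s+\omega^2\mathcal Ls\ge0,\qquad s(0)=1.\tag{A4.1}$$
The path $s_d$ of the deadline schedule satisfies (A4.1) with equality on $[0,d]$ and is constant afterwards. By (10), it suffices to find $d$ such that $s_d$ maximizes $f$ subject to (A4.1). We construct a multiplier for this constraint.

For $d\in[0,T]$ and $\gamma\ge0$, let $\pi$ solve the linear equation
$$-e^{rt}\dot\pi(t)=\gamma+2\big(s_d(t)-s_d(d)\big)+\omega^2\int_t^de^{r\tau}\pi(\tau)\,d\tau,\qquad\pi(d)=0,\tag{A4.2}$$
on $[0,d]$, and put $\pi=0$ on $[d,T]$. The source and the kernel are nonnegative, so successive approximation gives $\pi\ge0$. Define
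$$\Gamma(d,\gamma)=2s_d(d)-1-\gamma-\omega^2\int_0^de^{r\tau}\pi(\tau)\,d\tau.$$

The deadline schedules are uniformly bounded and depend continuously on $d$ in $L^1$. By Gronwall's inequality, $\Gamma$ is continuous. Also $\Gamma(0,0)=1$ and $\Gamma(T,1)<0$. Move along the segments from $(0,0)$ to $(T,0)$ and then to $(T,1)$. We find a zero of $\Gamma$ with $d>0$ at which either $\gamma=0$ or $d=T$. At any such zero,
$$e^{rt}\dot\pi(t)=1-2s_d(t)+\omega^2\int_0^te^{r\tau}\pi(\tau)\,d\tau\qquad\text{on }[0,T].\tag{A4.3}$$
On $[0,d]$ this follows from (A4.2). If $d<T$, both sides vanish on $(d,T]$.

Let $s$ satisfy (A4.1), and put $h=s-s_d$. Use (A4.3), integrate by parts with $h(0)=\pi(T)=0$, and exchange the order of integration. This gives
$$\int_0^Te^{-rt}(1-2s_d)h\,dt=-\int_0^T\pi\,(\dot h+\omega^2\mathcal Lh)\,dt=-\int_0^d\pi\,(\dot s+\omega^2\mathcal Ls)\,dt\le0.$$
Therefore $f(s)-f(s_d)\le-\int_0^Te^{-rt}h^2dt$, and $s_d$ is the unique optimal path.

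Finally, $s_d$ is strictly decreasing on $[0,d]$, so $\pi>0$ on $[0,d)$. Hence $\Gamma=0$ implies $s_d(d)>1/2$. The alliance wins the fraction $1-s_d(d)^2<3/4$ of the untapped market.

(b) By (A4.1), $|\dot s|\le\omega^2T$. For large $Q$, every feasible path therefore has $s\ge3/4$ on $[0,1/(4\omega^2T)]$. This costs at least a constant times $Q^{-2}$.

Conversely, put $\varepsilon=2/(\omega^2A)$. Let $s$ fall linearly from $1$ to $1/2$ on $[0,\varepsilon]$ and then stay constant. For large $Q$ we have $\varepsilon\le A/2$, so $\mathcal Ls\ge A/4$ on $[0,\varepsilon]$ and (A4.1) holds. The schedule in Proposition 2(b) then satisfies the cap and loses $O(\varepsilon)$.

(c) Let $r=0$ and $\gamma=0$. Put $\kappa=\omega(T-d)$ and $\zeta=\omega(d-t)$. Equality in (A4.1) gives
$$s_d(t)=s_d(d)\,(\cosh\zeta+\kappa\sinh\zeta)\qquad(0\le t\le d).$$
As a function of $\zeta$, the quantity $\chi=\omega^2\int_t^d\pi$ solves $\chi''-\chi=2(s_d-s_d(d))$ with $\chi(0)=\chi'(0)=0$. Hence
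$$\chi=s_d(d)\big[\zeta\sinh\zeta+2-2\cosh\zeta+\kappa(\zeta\cosh\zeta-\sinh\zeta)\big].$$
Using $s_d(0)=1$, we obtain
$$\Gamma(d,0)=s_d(d)\cosh(\omega d)\,\big[1-\omega d\,(\tanh(\omega d)+\kappa)\big].$$
This vanishes exactly when $Z(\omega d)=0$, where $Z(z)=\tanh z+\omega T-z-1/z$.

The derivative $Z'(z)=z^{-2}-\tanh^2z$ is positive below $\zeta_0$ and negative above it. Also $Z(0+)=-\infty$, and $Z(\omega T)$ has the sign of $\omega T-\zeta_0$. Thus $Z$ has exactly one zero in $(0,\omega T)$ if $\omega T>\zeta_0$, and none otherwise. The claim follows from the proof of (a). ∎

### A5. Proof of Proposition 5

Put $z_i=x_i-y_i$. By (7),
$$\dot z_i=\mu_i-(2\Lambda-\mu_i)z_i,\qquad z_i(0)=x_i(0).$$
Fix $t$ and let $P(\tau)=\prod_ks_k(\tau)^2$. Variation of constants gives
$$\begin{aligned}x_i(t)&=x_i(0)P(0)+\int_0^t2\mu_iP\,d\tau,\\z_i(t)&=x_i(0)\frac{P(0)}{s_i(0)}+\int_0^t\frac{\mu_iP}{s_i}\,d\tau.\end{aligned}\tag{A5.1}$$

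The probability that channel $k$ either fails to reach the consumer or has $\tau_k\le\tau$ is $\mathbb P(S_k\le s_k(\tau))=s_k(\tau)^2$. Hence $\tau_i$ has density $2\mu_is_i^2$ on $(0,t)$, and ties have probability zero.

By independence, the event that $i$ is the latest channel has density $2\mu_iP$ in $\tau_i$. No channel reaches the consumer with probability $P(0)$. The first line of (A5.1) is therefore $\mathbb P(I_t=i)$.

When channel $i$ reaches the consumer, $S_i=s_i(\tau_i)$. Also $\mathbb E[(2S_i)^{-1}\mathbf 1\{S_i\le s\}]=s$. Consequently,
$$\mathbb E\Big[\frac{\mathbf 1\{I_t=i\}}{2S_i}\Big]=x_i(0)\,s_i(0)\prod_{k\ne i}s_k(0)^2+\int_0^t\frac{2\mu_iP}{2s_i}\,d\tau=z_i(t).$$
Subtracting this from $x_i(t)$ proves (12). ∎

### A6. Proof of Proposition 6

Constants in this proof depend only on the model parameters. By Proposition 5,
$$AG-W=\Big(\sum_iK_iN_i-R\Big)+\int_0^Te^{-rt}\Delta(t)\,dt,\tag{A6.1}$$
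where $\Delta(t)=\mathbb E[\max_i\phi_i-\phi_{I_t}]$. The first term is nonnegative by (9), and it vanishes for lead-only schedules. For every schedule,
$$0\le\Delta(t)\le2\sum_i\mathbb E|\phi_i|.\tag{A6.2}$$

(a) These facts give $W\le AG$. For the converse, define
$$\sigma_i(\ell)=\sqrt{\mathbb P(\phi_i\le\ell)}=\begin{cases}\dfrac{K_i}{2(w_i+K_i-\ell)},&\ell<w_i+K_i/2,\\[2mm]1,&\text{otherwise.}\end{cases}$$
Rule (13) says that $\mu_i=\frac d{dt}\ln\sigma_i(\ell(t))$.

Suppose that a round of large depth $D$ has ended by date $t$ and that all intensities have been zero since. Then $s_i(\tau)=\sigma_i(\ell(\tau))$ during that round. Since $S_i=\sigma_i(\phi_i)$, every channel with $\phi_i>-D$ reaches the consumer during the round, with $\ell(\tau_i)=\phi_i$. No other channel has $\tau_i$ after the start of the round. Thus $I_t=I^*$ whenever $\max_i\phi_i>-D$.

On the complementary event all $\phi_i$ are negative. Therefore
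$$\Delta(t)\le\sum_i\mathbb E\big[|\phi_i|\mathbf 1\{\phi_i\le-D\}\big]\prod_{k\ne i}\sigma_k(-D)^2=O\big(D^{-(2n-1)}\big).\tag{A6.3}$$
Here $\sigma_k(-D)=O(1/D)$, and the expectation is at most $|w_i+K_i|\sigma_i(-D)^2+K_i\sigma_i(-D)$. The bound does not depend on the initial shares or on anything before the round.

By (A6.1)–(A6.3), a single round on $[0,\varepsilon]$ gives
$$AG-W=O\big(\varepsilon+D^{-(2n-1)}\big).\tag{A6.4}$$
This proves (a).

(b) Let $Y$ be the gap between the two largest $\phi_i$. It is positive almost surely. For every $\delta>0$,
$$\mathbb P(I_t\ne I^*)\le\Delta(t)/\delta+\mathbb P(Y\le\delta).$$
By (A6.1), it follows that $\int_0^Te^{-rt}\mathbb P(I_t\ne I^*)\,dt\to0$ along a maximizing sequence. The limits follow from (12) and the integrability of $\psi_i$.

(c) *Upper bound on the loss.* Put
$$h(\ell)=\sum_iK_i^{-2}\prod_{k\ne i}\sigma_k(\ell)^{-2}.$$
This function is continuous and positive, and it is $O((1+|\ell|)^{2n-2})$. Run one round from time zero with
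$$D=Q^{1/(2n-1)},\qquad\dot\ell=\frac{AQ^2}{16\,h(\ell)}.$$
Its length is $\varepsilon=O(D^{2n-1}/Q^2)=O(1/Q)$, so $\varepsilon\le A/2$ for large $Q$. During the round,
$$B_i(\tau)=\int_\tau^T\exp\Big(-\int_\tau^t(r+2\Lambda-\mu_i)\Big)dt\ge\frac A2\,\sigma_i\prod_{k\ne i}\sigma_k^2.$$
The $\sigma_k$ are evaluated at $\ell(\tau)$, and we have kept only the dates $t\ge\varepsilon$. Since $\mu_i\le2\dot\ell\sigma_i/K_i$,
$$\sum_j(\rho_jq_j)^2=4\sum_i\frac{\mu_i}{K_iB_i}\le\frac{16\,\dot\ell\,h(\ell)}A=Q^2.$$
The cap holds, and (A6.4) gives a loss of $O(1/Q)$.

*Lower bound on the loss.* Let $\underline x=\min_ix_i(0)>0$ and take any schedule satisfying the cap. Fix $t$ and condition on the event that no channel reaches the consumer, which has probability $P(0)$. Under this conditioning, the variables $S_k/s_k(0)$ are independent with density $2s$, and $I_0$ remains independent of them.

Write $\mathbb E'$ for the conditional expectation. For any distinct $i$ and $k$,
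$$\begin{aligned}\mathbb E'\big[\max_j\phi_j-\phi_{I_0}\big]&\ge\underline x\,\mathbb E'\big[2\max_j\phi_j-\phi_i-\phi_k\big]\\&\ge\underline x\,\mathbb E'|\phi_i-\phi_k|\\&\ge\underline x\,\frac{K_i}{s_i(0)}\min_{c\in\mathbb R}\mathbb E\Big|\frac1{2S_i}-c\Big|.\end{aligned}$$
The minimum is attained at the median and equals $\sqrt2-1$.

Now $P(0)/s_i(0)=\exp(-\int_0^t(2\Lambda-\mu_i))$, whose discounted integral over $t$ is $B_i(0)$. Hence (A6.1) gives
$$AG-W\ge(\sqrt2-1)\,\underline x\,K_iB_i(0)\qquad\text{for every }i.\tag{A6.5}$$

Put $\bar p=\sum_iK_iB_i$ and $\bar K=\sum_iK_i$. Proposition 2 and the cap give $\Lambda\le Q^2\bar p/4$. By (7),
$$-\dot{\bar p}\ge\bar K-r\bar p-\tfrac12Q^2\bar p^2.$$
For large $Q$, the right side is at least $\bar K/4$ whenever $\bar p\le\sqrt{\bar K}/Q$. Going backwards from $T$, the function $\bar p$ thus reaches this level within time $O(1/Q)$ and cannot return below it. So $\bar p(0)\ge\sqrt{\bar K}/Q$ for large $Q$. Averaging (A6.5) over $i$ completes the proof. ∎

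### A7. Proof of Proposition 7

(a) The maximum of the $S_i$ has density $2ns^{2n-1}$. Hence $\mathbb E\max_i\psi_i=1-n/(2n-1)$.

(b) The distribution function of $\psi_i$ is
$$F(\ell)=\frac1{4(1-\ell)^2}\quad(\ell\le\tfrac12),\qquad F(\ell)=1\quad(\ell\ge\tfrac12).$$
Therefore
$$G=\frac H2-\int_{-\infty}^{H/2}F(\ell/H)F(\ell/L)\,d\ell=\frac{H^2}{2(2H-L)}-\frac{H^2L^2}{16}\int_{L/2}^\infty\frac{dz}{z^2(z+H-L)^2}.$$
By partial fractions, the last integral equals
$$\frac{4H}{L(2H-L)(H-L)^2}-\frac2{(H-L)^3}\ln\frac{2H-L}L.$$
The identity $2(H-L)^2-HL=(2H-L)(H-2L)$ now gives (15).

By Proposition 6(b), the weaker channel's limiting share is $\mathbb EF(b\psi_1)=m(b)$ with $b=L/H$. On $(-\infty,1/2]$, the function $F$ is strictly convex and has a bounded derivative. Thus $m$ is strictly convex and continuously differentiable on $[0,1]$, with
$$m'(b)=\mathbb E[\psi_1F'(b\psi_1)].$$
Since $m'(0)=0$, it is increasing. Finally, $m(0)=1/4$ and $m(1)=1/2$. ∎

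### A8. Proof of Proposition 8

Along a maximizing sequence, $X_1/A$ and $N_1/A$ converge by Propositions 3 and 6. Denote their limits by $\xi(K_1)$ and $\eta(K_1)$. The slack in (9) tends to zero, and (8) gives
$$K_1N_1-C_1-C_M\ge\Big(\frac{K_1}{\tilde c_1}-1\Big)C_1+\Big(\frac{K_1}{\hat c}-1\Big)C_M.$$
Both coefficients are nonnegative. If $\tilde c_1\ne c_M$, the coefficient of the non-lead member is positive, so that member's expenditure tends to zero. If $\tilde c_1=c_M$, its expenditure is zero by convention. The lead member's expenditure therefore tends to $AK_1\eta(K_1)$.

Use $K=c_1/(1-\theta)\in[c_1,\infty)$ as the manufacturer's decision variable, so that $\theta K=K-c_1$. For $K\ge K_0$, the limit of $J_M/A$ is
$$U(K)=c_M\xi(K)-(K-c_1)\eta(K).$$
For $K<c_M$, it is $c_M\xi(c_M)-c_M\eta(c_M)$. This is less than $U(c_M)$ whenever $\eta(c_M)>0$.

(a) In Scenario I, $\xi$ is constant and $\eta=(1-x_0)/4>0$. The unique optimum is $K=K_0$, which corresponds to $\theta^{\mathrm I}$.

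(b) Write $\psi=\psi_1$ and $S=S_1$. For $n=2$,
$$\xi(K)=\mathbb EF(K\psi/c_2),\qquad\eta(K)=\mathbb E\big[\psi F(K\psi/c_2)\big].$$
Both functions are continuous. For each value of $\psi$, the quantity $\psi F(K\psi/c_2)$ is nondecreasing in $K$, so $\eta$ is nondecreasing. Also
$$\eta(K)=\mathbb E\big[\psi\,(F(K\psi/c_2)-F(0))\big]>0.$$
Hence $U(K)\to-\infty$ as $K\to\infty$. An optimum exists, and every optimum satisfies $K\ge K_0$.

(c) We have $\xi(K)=m(K/c_2)$ for $K\le c_2$, and $\xi(K)=1-m(c_2/K)$ for $K\ge c_2$. Since $F(\psi)=S^2$ and $F'(\psi)=4S^3$,
$$\eta(c_2)=\mathbb E[\psi S^2]=\tfrac16,\qquad c_2\xi'(c_2)=m'(1)=\mathbb E[4\psi S^3]=\tfrac35,$$
$$c_2\eta'(c_2)=\mathbb E[4\psi^2S^3]=\tfrac4{15}.$$
The last differentiation is justified because $b\mapsto\psi F(b\psi)$ is Lipschitz near $b=1$, uniformly in $\psi$.

If $c_2=K_0$, the right derivative of $U$ at $K_0$ is
$$\frac{3c_M}{5K_0}-\frac{4(K_0-c_1)}{15K_0}-\frac16.$$
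For $c_M\ge c_1$, this is at least $1/6$. For $c_M<c_1$, it is positive exactly when $c_M>5c_1/18$. This proves the strict inequality.

For the equality cases, it suffices to show that
$$c_M\xi'(K)<\eta(K)\qquad\text{for all }K\ge K_0.\tag{A8.1}$$
Indeed, for $K>K_0$, monotonicity of $\eta$ then gives
$$(K-c_1)\eta(K)-(K_0-c_1)\eta(K_0)\ge\int_{K_0}^K\eta>c_M\big(\xi(K)-\xi(K_0)\big),$$
so $U(K)<U(K_0)$.

Suppose $c_2\le\frac25K_0$, and put $b=c_2/K\le2/5$. By Proposition 7(b),
$$c_M\xi'(K)\le K\xi'(K)=b\,m'(b)\le b\,\frac{m(1)-m(b)}{1-b}<\frac b{4(1-b)}\le\frac16\le\eta(K).$$

Suppose instead that $c_2\ge6c_M$. For $K\ge c_2$, convexity of $m$ gives
$$c_M\xi'(K)\le\frac{3c_M}{5c_2}\le\frac1{10}<\eta(K).$$
For $K\le c_2$, put $b=K/c_2$. On $\ell<1/2$ we have $F''=3F'/(1-\ell)<6F'$, so $6F-F'$ is strictly increasing there. Since $\mathbb E\psi=0$,
$$6\eta(K)-c_2\xi'(K)=\mathbb E\big[\psi\,(6F-F')(b\psi)\big]>0.$$
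This gives (A8.1) in the remaining case. ∎

### A9. Proof of Proposition 9

(a) The upper bound follows from $\psi_i<1/2$. For the lower bound, take distinct $i$ and $k$, and condition on $\psi_i$. Since $\mathbb E\psi_k=0$, Jensen's inequality gives
$$G\ge\mathbb E\max\{K_i\psi_i,K_k\psi_k\}>K_i\,\mathbb E\psi_i^+=K_i\int_{1/2}^1(2s-1)\,ds=\frac{K_i}4.$$
The second inequality is strict because $K_k\psi_k$ has positive probability on both sides of every negative number.

(b) The equilibrium after a date $t_0$ depends only on the current shares and the remaining schedule. All preceding results therefore apply on $[t_0,T]$.

In Scenario II, the supremum of remaining revenue is $G\int_{t_0}^Te^{-rt}dt$, whatever the current shares. Divide $[0,T]$ into $\nu$ equal periods, with $\nu$ large. Begin each period with an elimination round of length $T/\nu^2$ and depth $\nu$, and use zero scores for the rest of the period.

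Consider the dates after $t_0$ that lie within a round or precede the first round starting at or after $t_0$. They have total length at most $2T/\nu$. Apply (A6.2) at these dates and (A6.3) at all others. The gain from any replacement is then $O(1/\nu)$, uniformly in $t_0$.

In Scenario I, suppose there were $\varepsilon$-credible schedules with $\varepsilon\to0$. Credibility at time zero makes them a maximizing sequence, so $s(t)\to1/2$ on $(0,T)$. Fix $t_0\in(0,T)$. By (10) on $[t_0,T]$, their remaining revenue is at most
$$(1-x_0)K_1\int_{t_0}^Te^{-rt}s(t)\big(s(t_0)-s(t)\big)\,dt\longrightarrow0.$$
By Proposition 3, the supremum over replacements tends to
$$\tfrac1{16}(1-x_0)K_1\int_{t_0}^Te^{-rt}dt>0.$$
This contradicts credibility at $t_0$. ∎
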